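# A Short Proof of the Elsner–Neumann Comparison Theorem for Asynchronized Iterations

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Elsner and Neumann compared asynchronized iterations which share a nonnegative iteration matrix and an order of updates, but have different bounded time lags. Their main theorem orders the errors of such processes, for suitably ordered starting vectors, when the lags are separated by a sequence which never rises by more than one in a step. We prove this theorem in full by comparing two processes at two *different* times. The resulting inequality carries its own induction, so that neither invariant cones nor a preliminary proof of monotonicity is needed. For iteration matrices of spectral radius less than one, the same inequality gives their comparison of rates of convergence, under their condition on the lags, without an interpolating sequence of lags, a Perron vector, or a perturbation argument.

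## 1. INTRODUCTION

In [4] Elsner and Neumann asked when the use of fresher data makes an asynchronized iteration converge at least as fast. They answered with a comparison of the iterates [4, Theorem 1], which is their main result, and a comparison of the rates of convergence [4, Theorem 3]. The purpose of this note is to derive both from one short lemma.

The model is as follows. Let $B$ be a nonnegative $n\times n$ matrix, let $D_1,D_2,\dots$ be diagonal matrices with diagonal entries in $[0,1]$, and let $T$ be a positive integer. These data are common to all the processes being compared. A *lag sequence* is a sequence $t=\{t_i\}_{i=1}^\infty$ of integers with $1\leqslant t_i\leqslant T$. A *$t$-process* is a sequence $\{e_i\}_{i\geqslant 1-T}$ in $R^n$ such that

$$e_i=(I-D_i)e_{i-1}+D_iBe_{i-t_i},\qquad i=1,2,\dots. \tag{1.1}$$

It is determined by its *starting vectors* $e_{1-T},\dots,e_0$. Inequalities between vectors are entrywise. Since the coefficient matrices in (1.1) are nonnegative, raising the starting vectors can only raise the later vectors.

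Equation (1.1) governs the errors when $v=Bv+c$ is solved asynchronously. The matrix $D_i$ selects the entries to be updated at time $i$, and the update is computed from the approximation of time $i-t_i$. In the notation of [4], $D_i=E_{j_i}$, and the matrix $A_{j_i}^{(t_i)}$ carries $(e_{i-1},\dots,e_{i-T})$ to $(e_i,\dots,e_{i-T+1})$. The *rate of convergence* is

$$\mathscr R(t)=\sup\,\limsup_{i\to\infty}\|e_i\|_\infty^{1/i},$$

the supremum being over all $t$-processes. Changing the norm or stacking $T$ consecutive vectors does not affect the upper limit, so this is the rate defined in [4, (2.11)].

For cyclic block updates and $\rho(B)<1$, Elsner, Neumann, and Vemmer [5] proved that $\mathscr R(s)\leqslant\mathscr R(r)$ if the lags are constant and $s_i\leqslant r_i$. An example in [4] shows that $s_i\leqslant r_i$ is not enough when the lags vary. The sufficient condition found there [4, (2.9)] can be written as

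$$p-s_p\geqslant q-r_q\qquad\text{whenever}\quad p\geqslant q\geqslant1. \tag{1.2}$$

In words, *the data used by the first process are at least as recent as any which the second has used so far.*

The proof in [4] goes through a monotonic process. A nested family of cones in $R^{nT}$ is introduced, and the action of the iteration matrices on them is determined (Lemma 1 there). This shows that a suitably started $t$-process decreases if $t_{i+1}\leqslant t_i+1$ (Lemma 2). Two further inductions compare that process with the others (Theorem 1). To reach the rates, such a sequence $t$ is constructed between $s$ and $r$ (Theorem 2), and $B$ is perturbed so as to have a positive Perron vector. Monotonic iterates are also the basis of related work on nonlinear problems; see Bertsekas and Tsitsiklis [1] for comparisons with synchronous execution, and El Baz [3] for convergence from supersolutions.

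We shall instead prove directly a conclusion which has the same shape as the hypothesis (1.2), namely that $x_p\leqslant y_q$ whenever $p\geqslant q$. Giving two discrete schemes independent time indices is a familiar device in the theory of nonlinear semigroups, as in Crandall and Liggett [2]. For nonnegative starting vectors the inequality itself also follows by combining the results of [4] just listed. Our contribution is the observation that it can be proved first, in a few lines, and then replaces all of these steps.

Section 2 contains the lemma and both theorems, and uses no result from the references. In Section 3 we show by an example why it is worthwhile to avoid perturbing $B$.

## 2. MAIN RESULTS

We begin with the comparison at two times.

LEMMA 1. *Let the lag sequences $s$ and $r$ satisfy* (1.2). *Let $x$ be an $s$-process and $y$ an $r$-process with the same starting vectors, and suppose that*

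$$y_0\leqslant y_{-1}\leqslant\cdots\leqslant y_{1-T}\quad\text{and}\quad By_{1-r_1}\leqslant y_0. \tag{2.1}$$

*Then*

$$x_p\leqslant y_q\qquad\text{whenever}\quad p\geqslant q\geqslant 1-T.$$

*Proof.* We use induction on $p$. For $p\leqslant0$ the assertion is the first part of (2.1). Let $p\geqslant1$, and put $u=Bx_{p-s_p}$. As $p-s_p<p$, the inductive hypothesis and (1.2) give

$$u\leqslant By_{q-r_q},\qquad q=1,\dots,p. \tag{2.2}$$

It follows that $u\leqslant y_q$ for all $q\leqslant p$. Indeed, for $q\leqslant0$ we have $u\leqslant By_{1-r_1}\leqslant y_q$ by (2.1), and then, for $q=1,\dots,p$ in turn,

$$y_q=(I-D_q)y_{q-1}+D_qBy_{q-r_q}\geqslant(I-D_q)u+D_qu=u.$$

Applying the inductive hypothesis to $x_{p-1}$, we conclude that

$$x_p=(I-D_p)x_{p-1}+D_pu\leqslant
\begin{cases}
(I-D_p)y_q+D_py_q=y_q&\text{if } q<p,\\[2pt]
(I-D_p)y_{p-1}+D_pBy_{p-r_p}=y_q&\text{if } q=p.
\end{cases}$$

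∎

The main theorem of [4] is now immediate.

THEOREM 1 (Elsner and Neumann [4, Theorem 1]). *Let $s$, $t$, and $r$ be lag sequences with*

$$s_i\leqslant t_i\leqslant r_i\quad\text{and}\quad t_{i+1}\leqslant t_i+1,\qquad i=1,2,\dots.$$

*Let $x$, $z$, and $y$ be an $s$-, a $t$-, and an $r$-process, respectively, and suppose that*

$$z_0\leqslant z_{-1}\leqslant\cdots\leqslant z_{1-T}\quad\text{and}\quad Bz_{1-r_1}\leqslant z_0. \tag{2.3}$$

*If $x_i\leqslant z_i\leqslant y_i$ for $1-T\leqslant i\leqslant0$, then $x_i\leqslant z_i\leqslant y_i$ for all $i$.*

*Proof.* Giving $x$ and $y$ the starting vectors of $z$ can only raise $x$ and lower $y$, so we may assume that all three have the same starting vectors. Since $i-t_i$ is nondecreasing,

$$p-s_p\geqslant p-t_p\geqslant q-t_q\geqslant q-r_q,\qquad p\geqslant q\geqslant1.$$

Thus the pairs $(s,t)$ and $(t,r)$ both satisfy (1.2). Moreover $Bz_{1-t_1}\leqslant Bz_{1-r_1}\leqslant z_0$ by (2.3). Hence Lemma 1 applies to $(x,z)$ and to $(z,y)$, and we take $p=q=i$. ∎

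REMARK. The hypothesis $z^{(0)}\in\mathscr K_T^{(r_1)}$ of [4] is exactly (2.3) together with $z_0\geqslant0$, which we have not needed. The conclusion $x^{(i)}\leqslant z^{(i)}\leqslant y^{(i)}$ there is ours, written for $T$ consecutive indices at once. The monotonicity of $z$, on which the original proof rests, is now a by-product: take $x=y=z$ and $q=p-1$ in Lemma 1. Note also that both proofs remain valid if $B$ is any order-preserving map of $R^n$ into itself.

We turn to the rates of convergence. Since (1.2) is itself the hypothesis of Lemma 1, there is no intermediate sequence $t$ to construct.

THEOREM 2 (Elsner and Neumann [4, Theorem 3]). *If $\rho(B)<1$ and the lag sequences $s$ and $r$ satisfy* (1.2), *then*

$$\mathscr R(s)\leqslant\mathscr R(r).$$

*Proof.* Let $w=\sum_{k\geqslant0}B^k\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $w\geqslant\mathbf 1$ and $Bw=w-\mathbf 1\leqslant w$. Let $x$ and $y$ be the $s$-process and the $r$-process whose starting vectors all equal $w$. By Lemma 1, $x_i\leqslant y_i$ for all $i$.

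The starting vectors of an arbitrary $s$-process $e$ lie between $-\alpha w$ and $\alpha w$ for some $\alpha>0$. Therefore

$$-\alpha y_i\leqslant-\alpha x_i\leqslant e_i\leqslant\alpha x_i\leqslant\alpha y_i,\qquad i=1,2,\dots,$$

and so $\limsup\|e_i\|_\infty^{1/i}\leqslant\limsup\|y_i\|_\infty^{1/i}\leqslant\mathscr R(r)$. ∎

In [4] the sequence $\{j_i\}$ is also assumed to be *regulated*, meaning that for some $S$ every index occurs among any $S$ consecutive terms. The comparison does not require this. Constant lags $s_i=k\leqslant k'=r_i$ satisfy (1.2), so Theorem 2 includes the result of [5] quoted in Section 1.

## 3. A DISCONTINUITY OF THE RATE OF CONVERGENCE

In [4] the comparison of rates is reduced to the irreducible case by passing to $B_\epsilon=B+\epsilon J$, with $J$ the matrix of ones, and letting $\epsilon$ tend to zero. This step calls for further justification, because the rate for $B_\epsilon$ need not tend to the rate for $B$, even when $\{j_i\}$ is regulated. The following example, which plays no part in the proofs above, shows this.

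Let $n=2$, $T=1$, and $B=\beta I$ with $0<\beta<1$, and let $D_i$ be the projection onto coordinate $j_i$. For $k=1,2,\dots$ in succession, let $\{j_i\}$ run through $k$ copies of $(1,1,2)$ and then $k$ copies of $(2,2,1)$. This sequence is regulated with $S=4$. Each coordinate is updated $i/2+O(\sqrt i)$ times in the first $i$ steps, so the rate for $B$ is $\beta^{1/2}$.

Now use $B_\epsilon$ with $0<\epsilon<(1-\beta)/2$, and start from $e_0=\mathbf 1$. By Lemma 1 the process is nonincreasing. At the start, and after each of its updates, a coordinate is at least $\epsilon$ times the other one. It remains so until its next update, since the other cannot increase. Hence both coordinates of $e_i$ are always at least $\epsilon\|e_i\|_\infty$.

During $k$ copies of either triple, one coordinate is updated only $k$ times, and each update leaves it at least $\beta$ times its previous value. The norm after these $3k$ steps is therefore at least $\epsilon\beta^k$ times the norm before them. Consequently

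$$\|e_{3K(K+1)}\|_\infty\geqslant\epsilon^{2K}\beta^{K(K+1)},\qquad K=1,2,\dots.$$

Thus the rate for $B_\epsilon$ is at least $\beta^{1/3}>\beta^{1/2}$, however small $\epsilon$ is. The statement of [4, Theorem 3] is unaffected, since the proof of Theorem 2 treats reducible and irreducible matrices alike.
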